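\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\te}{\theta}
\newcommand{\ep}{\varepsilon}
\newcommand{\is}{i^{\star}}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Dependent Arms with Non-Stationary Parameters:\\ Optimal Regret and a Doubly Exponential Curse of Dimension}
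\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bandit with dependent arms, $M$ arms form $K$ clusters, and the rewards within a cluster depend in a known way on an unknown parameter in $\bR^d$. We ask whether this dependence still removes $M$ from the regret when the parameters change from round to round. For a scalar parameter and Lipschitz mean rewards it does: the minimax regret over all numbers of arms is $K^{1/4}T^{3/4}$, up to logarithms. More generally, if the means have smoothness $\beta\ge d$, it is $K^{\gamma}T^{1-\gamma}$ with $\gamma=\beta/(2\beta+2d)$. For a vector parameter and Lipschitz means, we find a doubly exponential curse of dimension. Let $\chi=d\binom{d}{\lfloor d/2\rfloor}$, which is at least $2^d$ for $d\ge2$. A single cluster can have minimax regret $\Theta(\sqrt{MT})$, the rate for unrelated arms, as soon as $T$ exceeds $M^{1+2/\chi}$ by a polylogarithmic factor. Reaching average regret $\ep$ can therefore take $\ep^{-\chi-2+o(1)}$ rounds. The upper bound holds against adaptive adversaries. Both lower bounds hold for i.i.d.\ parameters, in models where all arms of a cluster have comparable KL divergences.
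\end{abstract}

\section{Introduction}
In the multi-armed bandit problem, a decision maker (DM) repeatedly selects one of $M$ arms and sees the reward of that arm only. If the arms are unrelated, the least regret that can be guaranteed over $T\ge M$ rounds is of order $\sqrt{MT}$ \citep{auer,audibert}. This guarantee is of little use when there are very many arms.

Large collections of arms are seldom unrelated. The responses to different doses of a drug, or the demands at different prices of a product, are governed by a few shared quantities. \citet{singh} describe this by grouping the arms into $K$ clusters, each with its own unknown vector parameter. They assume that any arm of a cluster distinguishes two parameter values about as well as any other arm, and they bound the regret by a sum of $K$ logarithmic terms. Their paper ends by proposing the study of non-stationary parameters.

That extension is needed in the applications just mentioned, since the patient or the market differs from one round to the next. It also removes the mechanism behind the stationary results. One noisy reward says little about the current parameter, and the parameter has moved before the next reward arrives. The DM can only learn averages, and the average reward of one arm need not determine that of another. We study how much of the benefit of dependence survives. The answer is very different for scalar and for high-dimensional parameters.

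\subsection{Existing Works}
\emph{Global, Regional and Clustered Bandits}: \citet{atan} and \citet{wang} treat scalar parameters with monotone mean rewards. \citet{singh} allow vector parameters and replace monotonicity by a comparison of KL divergences. \citet{pandey} study a Bayesian cluster model. In all these works the parameters are constant.

\emph{Latent States and Non-Stationarity}: The model closest to ours is that of \citet{gupta}, in which rewards are known functions of an i.i.d.\ latent variable. Their regret bound scales with the number of ``competitive'' arms, which can be $M$. \citet{hong} study a changing latent state with finitely many values. \citet{besbes} and \citet{levy} compete with a changing best arm under budgets on the changes. We impose no budget, and compete with the best fixed arm.

\emph{Bandits with Side Observations}: If a pull reveals the rewards of its whole cluster, regret $O(\sqrt{KT\log M})$ is achievable against an adversary \citep{mannor}. Dependent arms were proposed as a relaxation of this model. Our lower bounds show that the two models behave very differently once the parameters move.

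\emph{Linear Bandits and Misspecification}: The mean rewards are linear in the law of the parameter, so our problem is an infinite-dimensional linear bandit. For Lipschitz functions of a scalar, $k$ basis functions leave an error of order $1/k$. Such an error is in general amplified by $\sqrt k$ \citep{du,lsw}. A guarantee of the usual form $\sqrt{kT\log M}+T/\sqrt k$, applied to an $\ep$-net with $\log M\approx1/\ep$, gives $T^{4/5}$. We show that the true rate is $T^{3/4}$. Our first lower bound builds on the familiar hypercube construction for linear bandits \citep[see][]{shamir}.

\emph{Adversarial Structured Bandits}: \citet{foster} show that adversarial regret is governed by the decision-estimation coefficient of the convex hull of the model class. We borrow their idea of using fixed mixtures of models as adversaries. Their theory does not evaluate this coefficient for our class. Their upper bound also involves $\log M$, which is a power of $T$ here.

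\emph{Information-Theoretic Analysis}: We use the analysis of Thompson sampling by \citet{russo}, together with minimax duality as in \citet{bubeck}. \citet{dong} replace the optimal arm by a compressed version of it, and \citet{gouverneur} chain over a sequence of nets. We instead chain over regression residuals that change with the posterior.

\subsection{Our Contributions}
\begin{itemize}
\item We determine, up to logarithms, the minimax regret over all numbers of arms when the mean rewards have smoothness $\beta\ge d$ (Theorems~\ref{th:lb1} and~\ref{th:ub}). For Lipschitz functions of a scalar parameter it is $K^{1/4}T^{3/4}$.
\item For Lipschitz functions of a vector parameter, we show that dependence can be worthless even for $M$ almost as large as $T$ (Theorem~\ref{th:lb2}). Up to logarithms, no bound that is free of $M$ can be better than $T^{1-1/(\chi+2)}$, where $\chi=d\binom{d}{\lfloor d/2\rfloor}$. The exponent is $10/11$ for $d=3$ and $2521/2522$ for $d=10$. The same models have regret $O(\sqrt{KT\log T})$ if the parameters are constant.
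\item The second result rests on a decomposition of the identity matrix across many scales, built from polynomial fingerprints (Lemma~\ref{lem:identity}). The first rests on a bound for the total information that a bandit policy collects about the regression residuals of the optimal arm (Theorem~\ref{th:info}).
\end{itemize}
For $\beta<d$, our upper and lower bounds on the regret over all numbers of arms do not match. Our upper bound establishes the existence of a policy and makes no claim of computational efficiency.

\section{Problem Studied}
A \emph{model} consists of arms $[M]=\{1,\dots,M\}$, a partition of them into $K$ clusters, and reward distributions $f_i(\cdot,\te)$ with means $\mu_i(\te)$, for $\te\in\Theta:=[-\frac12,\frac12]^d$. The DM knows the model. We write $\cC_i$ for the cluster of arm $i$.

In round $t$ the \emph{environment} chooses a parameter $\te_{\cC}(t)\in\Theta$ for each cluster $\cC$. It may randomize, and it may use the earlier arms and rewards. Simultaneously the DM chooses an arm $u(t)$. It then receives a reward $y(t)$ drawn from $f_{u(t)}(\cdot,\te_{\cC_{u(t)}}(t))$. The parameters are never revealed. With $G_t(i):=\mu_i(\te_{\cC_i}(t))$, the regret of a policy $\pi$ is
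\[
R(\pi,T):=\max_{i\in[M]}\ \bE\sum_{t=1}^T\big(G_t(i)-G_t(u(t))\big).
\]
An environment is \emph{i.i.d.} if the $\te_{\cC}(t)$ are independent and their laws depend only on $\cC$. Each arm then has a fixed reward distribution, and $R(\pi,T)$ is the usual stochastic regret.

\begin{definition}[Arm-Free Minimax Regret]
The minimax regret of a model is $\inf_\pi\sup R(\pi,T)$, with the supremum over environments. We let $\fR(K,T)$ be its supremum over all models that have $K$ clusters, have any finite number of arms, and satisfy Assumption~\ref{as:smooth}.
\end{definition}

\subsection{Notation}
The positive constants $c,C$ depend only on $d$ and on the smoothness $\beta$ below, and may change from line to line. We write $a\lesssim b$ for $a\le Cb$. Mutual information is denoted by $\MI$, and $KL_i(\te\|\te'):=KL(f_i(\cdot,\te)\|f_i(\cdot,\te'))$. A \emph{coin} is a $\{-1,1\}$-valued random variable. The divergence between coins with means $a$ and $b$ satisfies
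\begin{equation}\label{eq:coin}
\tfrac12(a-b)^2\le KL\le\frac{(a-b)^2}{1-b^2},
\end{equation}
by Pinsker's inequality and by comparison with the chi-square divergence.

\subsection{Assumptions}
Fix an integer $\beta\ge1$. The case $\beta=1$ is that of Lipschitz mean rewards.

\begin{assumption}\label{as:smooth}
Rewards lie in $[-1,1]$. All partial derivatives of $\mu_i$ of orders $0,\dots,\beta-1$ exist, are bounded by $1$, and are $1$-Lipschitz.
\end{assumption}

The upper bound needs nothing more. The models in our lower bounds also satisfy the next assumption.

\begin{assumption}\label{as:kl}
For arms $i,j$ in the same cluster and all $\te,\te'\in\Theta$,
\[
KL_i(\te\|\te')\le24\min\{KL_j(\te\|\te'),\,KL_i(\te'\|\te)\}.
\]
Moreover, $\te\mapsto\log f_i(y,\te)$ is $2$-Lipschitz for every possible reward $y$.
\end{assumption}

\subsection{Comparing our Assumptions with \citet{singh}}
Assumption~\ref{as:kl} consists of the KL comparisons and the Lipschitz condition of \citet{singh}, with absolute constants. Bounded rewards are also sub-Gaussian about their means. All our hard models have the following form.

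\medskip\noindent\emph{Example 1: Finitely Supported Rewards.}
Let $\phi_i:\Theta\to\bR$ be smooth, with all partial derivatives of orders $0,\dots,\beta$ bounded by $1/(4d)$. For $l\in[d]$ put
\[
g_{i,l}(\te):=\te_l/2+\phi_i(\te)\in[-\tfrac12,\tfrac12],\qquad a_l:=(d+l)/(2d)\in(\tfrac12,1].
\]
Arm $i$ pays $\pm a_l$ with probability $(1\pm g_{i,l}(\te))/(2d)$. Its mean $d^{-1}\sum_la_lg_{i,l}$ satisfies Assumption~\ref{as:smooth}. Since $\phi_i$ is $1/(4\sqrt d)$-Lipschitz, the vector $g_i=(g_{i,l})_l$ satisfies
\[
\tfrac14\|\te-\te'\|\le\|g_i(\te)-g_i(\te')\|\le\tfrac34\|\te-\te'\|.
\]
By \eqref{eq:coin}, $d\cdot KL_i(\te\|\te')$ lies between $\frac1{32}\|\te-\te'\|^2$ and $\frac34\|\te-\te'\|^2$. Also $\log(1\pm g_{i,l})$ is $2$-Lipschitz. Hence Assumption~\ref{as:kl} holds. For $d=1$ the rewards are coins whose means increase with slope in $[\frac14,\frac34]$, so they are also monotone as in \citet{wang}.

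\medskip\noindent\emph{Example 2: Constant or Revealed Parameters.}
With constant parameters, the models of Example~1 are easy. After $n$ pulls of any one arm we know $g_i(\te)$ to within $O(\sqrt{\log T/n})$, and hence we know $\te$ and all means of the cluster to the same order. Phased elimination of clusters, playing the empirically best arm of each surviving cluster, then has regret $O(\sqrt{KT\log T})$ for every $M$.

Suppose instead that $K=\beta=1$ and that the parameter changes but is revealed after each round. The Lipschitz functions have an $\ep$-net of size $\exp(O(\ep^{-d}))$, and exponential weights on this net gives regret $O(T^{1-1/(d+2)})$. Thus the exponent in Theorem~\ref{th:lb2} needs both changing parameters and bandit feedback.

\section{Lower Bounds on Regret}
The first bound holds for all $d$ and $\beta$. Its proof is in Appendix~\ref{app:lb1}.

\begin{theorem}\label{th:lb1}
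If $T\ge CK$, there is a model with $K$ clusters, satisfying Assumptions~\ref{as:smooth} and~\ref{as:kl}, in which every policy has
\[
R(\pi,T)\ge c\,T\,(K/T)^{\beta/(2\beta+2d)}
\]
for some i.i.d.\ environment.
\end{theorem}

This model has a very large number of arms, and the theorem says that average regret $\ep$ needs order $K\ep^{-2-2d/\beta}$ rounds. The next theorem replaces $2d/\beta$ by a quantity exponential in $d/\beta$, and uses at most $T$ arms. For $\beta\le d$ define
\[
h:=\lfloor d/\beta\rfloor,\qquad \chi:=\frac d\beta\binom{h}{\lfloor h/2\rfloor}.
\]

\begin{theorem}\label{th:lb2}
Let $\beta\le d$, $m\ge2$, $0<\delta\le1$, $M=Km$, and suppose that
\begin{equation}\label{eq:range}
T\ge C\,\delta^{-2\beta}K\,m^{1+2/\chi}\log^{2\beta+4}(2m).
\end{equation}
There is a model with $K$ clusters of $m$ arms, satisfying Assumptions~\ref{as:smooth} and~\ref{as:kl}, in which every policy has
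\[
R(\pi,T)\ge\sqrt{MT}/32
\]
for some i.i.d.\ environment with parameters in $[-\delta/2,\delta/2]^d$. Consequently, for $T\ge CK$,
\begin{equation}\label{eq:curse}
\fR(K,T)\ge\frac{c\,T\,(K/T)^{1/(\chi+2)}}{\log^{\beta+2}(T/K)}.
\end{equation}
\end{theorem}

A policy that ignores the model has regret $O(\sqrt{MT})$ \citep{audibert}. So the first statement is tight up to an absolute constant. It also shows that fluctuations of any fixed size $\delta$ around a constant parameter are enough.

Both theorems use the next lemma, which is proved in Appendix~\ref{app:aux}. It says that a cluster can hold a large set of reward vectors, provided their entries are correspondingly small.

\begin{lemma}\label{lem:realize}
Let $\cW_1,\dots,\cW_S\subset\bR^m$ be non-empty finite sets, closed under negation, with
\begin{equation}\label{eq:cost}
\|w\|_\infty\,|\cW_s|^{\beta/d}\le\Gamma\qquad\text{for all }s\in[S],\ w\in\cW_s.
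\end{equation}
Let $0<\delta\le1$ and $\ep:=c_0\delta^\beta/(\Gamma S^{\beta+1})$, for a suitable $c_0=c_0(d,\beta)\in(0,\frac12]$. There is a cluster of $m$ arms as in Example~1 with the following property. For each $\lambda\in\conv\cW_1+\dots+\conv\cW_S$ there is a law for $\te$ on $[-\delta/2,\delta/2]^d$ under which arm $i$ pays $V$ times a coin of mean $\ep\lambda(i)$. Here $V$ is uniform on $\{a_1,\dots,a_d\}$ and independent of the coin.
\end{lemma}

The factor $V$ carries no information and is at least $1/2$. A regret lower bound for the coins therefore holds for the cluster after division by $2$.

To imitate $m$ unrelated arms, we need every standard basis vector to be an admissible $\lambda$. The obvious choice $\cW_1=\{\pm e_1,\dots,\pm e_m\}$ has $\Gamma\approx m^{\beta/d}$. The exponent can be made exponentially smaller.

\begin{lemma}\label{lem:identity}
Let $\beta\le d$, $m\ge2$ and $\ell=\lceil\log_2m\rceil$. There are $S=2\ell$ sets as in Lemma~\ref{lem:realize}, with $\Gamma=32d\,\ell\,m^{1/\chi}$, such that $\conv\cW_1+\dots+\conv\cW_S$ contains $e_1,\dots,e_m$.
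\end{lemma}

Informally, the parameter carries a random fingerprint of the best arm, and each arm compares it with its own fingerprint. Short fingerprints often collide. Longer ones correct the collisions, but by \eqref{eq:cost} each correction must be small for every value of the fingerprint, and not only on average. Appendix~\ref{app:lb2} constructs such corrections and proves Lemma~\ref{lem:identity} and Theorem~\ref{th:lb2}.

\section{Thompson Sampling with Dependent Arms (TS-D)}\label{sec:policy}
In Sections~\ref{sec:policy}--\ref{sec:regret} we assume $\beta>d/2$ and $K\le T$, and we set
\begin{equation}\label{eq:tuning}
\beta':=\min\{\beta,2\beta-d\},\qquad \ep:=(K/T)^{\beta'/(2\beta'+2d)},\qquad L:=1+\lceil\log_2T\rceil.
\end{equation}
Lemma~\ref{lem:expand} provides a constant $A=A(d,\beta)$, disjoint index sets $\Lambda_0,\Lambda_1,\dots$, and an expansion
\begin{equation}\label{eq:expand}
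\mu_i(\te)=\sum_{l\ge0}\sum_{n\in\Lambda_l}w_n(i)\,v_n(\te)
\end{equation}
in which, for every \emph{level} $l$, every arm $i$ and every $\te$,
\begin{equation}\label{eq:levels}
|\Lambda_l|\le A2^{ld},\qquad \max_{n\in\Lambda_l}|w_n(i)|\le A2^{-l\beta},\qquad \sum_{n\in\Lambda_l}|v_n(\te)|\le A.
\end{equation}
We call $w_n(i)$ a \emph{feature} of arm $i$. Let $j_0$ and $j_1$ be the least non-negative integers with
\[
2^{-j_0\beta}\le\ep,\qquad 2^{-j_1(\beta-d/2)}\le\ep.
\]
Then $j_0\le j_1\lesssim L$.

We first thin the arms. Two arms are equivalent if they share a cluster and have the same values of $\lfloor w_n(i)/\ep\rfloor$ for all $n$ of level at most $j_0$. By \eqref{eq:levels}, the means of equivalent arms differ by $O(\ep L)$ uniformly in $\te$. Keeping one arm from each class thus costs regret $O(\ep LT)$. The number $M'$ of retained arms satisfies
\begin{equation}\label{eq:net}
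\log M'\lesssim L\,2^{j_0d}.
\end{equation}
From now on only retained arms are considered.

A \emph{prior} is a finitely supported distribution on pairs consisting of an environment and a comparator arm $\is$. The \emph{Bayesian regret} under a prior is $\bE\sum_t(G_t(\is)-G_t(u(t)))$.

\begin{algorithm}
\caption{TS-D for a given prior}
\begin{algorithmic}
\For{$t=1,\dots,T$}
\State Compute $p_t(i):=\bP(\is=i\mid H(t-1))$, where $H(t-1):=(O(1),\dots,O(t-1))$.
\State Draw $u(t)\sim p_t$, play it, and receive $y(t)$.
\State Toss a coin $\hat y(t)$ with mean $y(t)$, and record $O(t):=(u(t),\hat y(t))$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:minimax}
If TS-D has Bayesian regret at most $B$ for every prior, then some policy has regret at most $B$ against the retained arms in every environment.
\end{lemma}
\begin{proof}
There are finitely many deterministic rules that choose each $u(t)$ from $H(t-1)$, and TS-D is a mixture of them. Consider the game in which one player chooses such a rule and the other chooses an environment and a comparator. The payoff is bounded and one strategy set is finite, so the minimax theorem applies.
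\end{proof}

\section{Information Bounds for Regression Residuals}
The usual analysis multiplies the number of features by the entropy of $\is$. For $K=d=\beta=1$ these are about $\ep^{-2}$ and $\ep^{-1}$, and their product is too large. We will regress the fine features of $\is$ on its $k$ coarsest features. The residual can be described with about $\ep^{-2}/k$ nats, so the product is only $\ep^{-2}$ at every scale. The difficulty is that the regression changes with the posterior. This section shows that the changes cost only logarithmic factors.

Let $\cV_j$ be the span of the functions $i\mapsto w_n(i)\id\{i\in\cC\}$, over all clusters $\cC$ and all $n$ of level at most $j$. Then $\dim\cV_j\lesssim K2^{jd}$. Let $\Pi_{t,j}$ be the orthogonal projection onto $\cV_j$ in $L^2(p_t)$. Define the residuals
\[
\rho_{j,n}(t):=w_n(\is)-(\Pi_{t,j}w_n)(\is)\quad(1\le t\le T),\qquad\rho_{j,n}(0):=0.
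\]
They vanish when $n$ has level at most $j$.

A \emph{dyadic interval} is a set $(a2^b,(a+1)2^b]\subseteq(0,T]$ with integers $a,b\ge0$. For $j_0\le j<l\le j_1$, $n\in\Lambda_l$, and each dyadic interval $J=(s,s']$, let
\[
Y_{j,n,J}:=\rho_{j,n}(s')-\rho_{j,n}(s)+\ep N_{j,n,J}.
\]
The $N_{j,n,J}$ are standard Gaussian variables, independent of each other and of everything else. They appear only in the analysis. For $j_0\le j\le j_1$ define
\[
Z_j(t):=\big(\cC_{\is},\ \{Y_{j',n,J}:\ j'\ge j,\ J\subseteq(0,t]\}\big),
\qquad Z_{j_0-1}(t):=(\is,Z_{j_0}(t)).
\]
Thus $Z_j(t)$ is a part of $Z_{j-1}(t)$, and it is determined by $\is$, $H(t-1)$ and the Gaussian variables.

\begin{theorem}\label{th:info}
(a) For $j_0\le j\le j_1$ there are functions $q_{j,n}(t)$ of $Z_j(t)$, with $q_{j_1,n}(t)=0$, such that
\[
\sum_{l\ge0}\bE\max_{n\in\Lambda_l}|\rho_{j,n}(t)-q_{j,n}(t)|\lesssim\ep L^2.
\]
(b) Let $\cI_j:=\sum_{t=1}^T\MI\big(Z_j(t);O(t)\mid H(t-1)\big)$. Then $\cI_{j_0-1}\le\log M'$, and
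\[
\cI_j\lesssim L\big(1+2^{j(d-2\beta)}\ep^{-2}\big)\qquad\text{for }j_0\le j\le j_1.
\]
\end{theorem}

The proof is in Appendix~\ref{app:info}. The use of dyadic intervals comes from the Rademacher--Menshov inequality. Adding noise to them is the tree mechanism of \citet{dwork}.

\section{Regret Analysis}\label{sec:regret}
The next lemma bounds the regret of one round. It is proved in Appendix~\ref{app:step}.

\begin{lemma}\label{lem:step}
Under TS-D, for every prior and every $t$,
\[
\bE\big(G_t(\is)-G_t(u(t))\big)\le C\ep L^3+\sum_{j=j_0}^{j_1}\sqrt{2\dim\cV_j\cdot\MI\big(Z_{j-1}(t);O(t)\mid H(t-1)\big)}.
\]
\end{lemma}

\begin{theorem}\label{th:ub}
Let $\beta>d/2$, $K\le T$ and $\beta'=\min\{\beta,2\beta-d\}$. Then
\[
\fR(K,T)\le C\,T\,(K/T)^{\beta'/(2\beta'+2d)}\log^3(2T).
\]
\end{theorem}
\begin{proof}
Sum Lemma~\ref{lem:step} over $t$ and apply the Cauchy--Schwarz inequality. The Bayesian regret is at most
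\begin{equation}\label{eq:sum}
C\ep L^3T+\sum_{j=j_0}^{j_1}\sqrt{2T\dim\cV_j\cdot\cI_{j-1}}.
\end{equation}
By Theorem~\ref{th:info} and \eqref{eq:net}, we have $\dim\cV_{j_0}\cdot\cI_{j_0-1}\lesssim KL\,2^{2j_0d}$. For $j_0<j\le j_1$,
\[
\dim\cV_j\cdot\cI_{j-1}\lesssim KL\big(2^{jd}+2^{2j(d-\beta)}\ep^{-2}\big).
\]
The quantity $2^{2j(d-\beta)}\ep^{-2}$ is monotone in $j$. It is at most $2^{2j_0d}$ at $j=j_0$, and at most $2^{j_1d}$ at $j=j_1$. Moreover $2^{2j_0d}\lesssim\ep^{-2d/\beta}$ and $2^{j_1d}\lesssim\ep^{-2d/(2\beta-d)}$. Hence, by \eqref{eq:tuning}, for all $j_0\le j\le j_1$,
\[
\dim\cV_j\cdot\cI_{j-1}\lesssim KL\,\ep^{-2d/\beta'}=L\ep^2T.
\]
So \eqref{eq:sum} is $O(\ep L^3T)$ for every prior. Now apply Lemma~\ref{lem:minimax} and add the cost of thinning.
\end{proof}

If $\beta\ge d$ then $\beta'=\beta$, and Theorems~\ref{th:lb1} and~\ref{th:ub} match. In particular, for Lipschitz functions of a scalar parameter and $T\ge CK$,
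\[
cK^{1/4}T^{3/4}\le\fR(K,T)\le CK^{1/4}T^{3/4}\log^3(2T).
\]
The upper bound does not use Assumption~\ref{as:kl}, while the lower bound satisfies it. For $\beta\ge d$, comparability of the divergences therefore has no effect on the exponent of the worst-case regret.

\section{Conclusions}
When parameters change over time, dependence among arms helps through the smoothness of the mean rewards. We found the optimal arm-free regret for $\beta\ge d$. We also showed that the number of rounds needed can be doubly exponential in $d/\beta$.

The exact rate for $\beta<d$ remains open. For $\beta\le d/2$, the only arm-free upper bound we know is $O(T/\log^{\beta/d}(2T/K))$, obtained by treating the arms of a net as unrelated. We do not know whether an exponent below one is always achievable. It would also be useful to have an explicit policy that attains Theorem~\ref{th:ub}.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

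\section{Proof of Theorem~\ref{th:lb1} (First Lower Bound)}\label{app:lb1}
For an integer $k$, put
\[
\ep:=c_0(2k)^{-\beta/d},\qquad N:=\lfloor10^{-5}k^2/\ep^2\rfloor,\qquad m:=\lceil e^{k/16}\rceil.
\]
Take the least $k$ with $N\ge4T/K$. If $T/K$ exceeds a large enough constant, then $k$ is as large as needed below and $N\le8T/K$. It follows that
\begin{equation}\label{eq:epslb}
\ep\ge c(K/T)^{\beta/(2\beta+2d)},\qquad\ep\sqrt T\ge60.
\end{equation}
The arms of each cluster are labelled by vectors $\sigma^1,\dots,\sigma^m\in\{\pm1\}^k$, chosen below. Apply Lemma~\ref{lem:realize} with $S=\delta=1$, $\Gamma=(2k)^{\beta/d}$, and the vectors $\pm(\sigma^i_l)_{i\in[m]}$, $l\in[k]$. For each $\tau\in\{\pm1\}^k$ we obtain a law under which arm $i$ is a coin of mean $\ep\langle\sigma^i,\tau\rangle/k$.

\emph{Choice of the labels.} We want a random label to be hard to distinguish from a uniform $\tau$. The argument is the soft covering method of \citet{han}. A transcript is a sequence $z=(x_t,b_t)_{t\le N}$ with $x_t\in\{\pm1\}^k$ and $b_t\in\{\pm1\}$. Its likelihood and likelihood ratio are
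\[
p(z,\tau):=\prod_{t\le N}\frac{1+b_t\ep\langle x_t,\tau\rangle/k}{2},\qquad r(z,\tau):=\frac{p(z,\tau)}{2^{-k}\sum_{\tau'}p(z,\tau')}.
\]
Let $\bar r:=r\,\id\{r\le e^{k/64}\}$. Draw the labels independently and uniformly. By Hoeffding's inequality, for a fixed $z$ the bound
\begin{equation}\label{eq:cover}
\frac1m\sum_{i=1}^m\bar r(z,\sigma^i)\ge2^{-k}\sum_\tau\bar r(z,\tau)-\frac1{50}
\end{equation}
fails with probability at most $\exp(-e^{k/32}/1250)$. There are $2^{(k+1)N}$ transcripts, and $N$ is polynomial in $k$. We can therefore fix labels for which \eqref{eq:cover} holds for all $z$.

\emph{One cluster.} Consider a deterministic adaptive experiment that pulls arms of one cluster $N$ times, and let $z$ be its transcript. Under $\bP_{\rm unif}$ let $\tau$ be uniform. Under $\bP_{\rm label}$ let it be a uniformly chosen label.

Flipping one coordinate of $\tau$ changes each mean by $2\ep/k$. Under $\bP_{\rm unif}$ the coordinates are independent. So the chain rules for information and divergence, together with \eqref{eq:coin}, give
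\[
\bE\log r(z,\tau)=\MI(\tau;z)\le\sum_{l=1}^k\MI(\tau_l;z\mid\tau_{-l})\le kN\cdot\frac43\Big(\frac{2\ep}k\Big)^2\le6\cdot10^{-5}k.
\]
The negative part of $\log r$ has mean at most $1/e$, because $x\log(1/x)\le1/e$. By Markov's inequality, $\bP_{\rm unif}(r>e^{k/64})\le1/50$ for large $k$.

We have $\bP_{\rm label}(z)=\bP_{\rm unif}(z)\cdot m^{-1}\sum_ir(z,\sigma^i)$. Summing over the transcripts in an event $\cE$ and using \eqref{eq:cover},
\[
\bP_{\rm label}(\cE)\ge\bP_{\rm unif}\big(\cE,\ r\le e^{k/64}\big)-\tfrac1{50}\ge\bP_{\rm unif}(\cE)-\tfrac2{50}.
\]
Under $\bP_{\rm null}$ let $\tau$ be uniform conditioned on $\max_i\langle\sigma^i,\tau\rangle\le k/2$. This condition fails with probability at most $me^{-k/8}\le1/50$. Hence
\begin{equation}\label{eq:test}
\bP_{\rm label}(\cE)\ge\bP_{\rm null}(\cE)-0.06.
\end{equation}
By averaging and padding, \eqref{eq:test} also holds for randomized experiments with at most $N$ pulls.

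\emph{All clusters.} Fix a policy for the coins, and let $b_t$ be its reward in round $t$. Under $\bP_0$, each cluster draws its own $\tau$ independently from the null law. Every arm then has mean at most $\ep/2$. Some cluster $\cC$ receives at most $T/K$ pulls in expectation. Let
\[
\cE:=\Big\{\cC\text{ is pulled at most }N\text{ times, and }\sum_{t\le T}b_t\le\ep T/2+3\sqrt T\Big\}.
\]
The inequalities of Markov and Azuma--Hoeffding give $\bP_0(\cE)\ge3/4-e^{-9/2}\ge0.73$.

Under $\bP_1$, cluster $\cC$ uses a random label instead. We can decide $\cE$ with at most $N$ pulls of $\cC$, by simulating the other clusters and stopping if one more pull is requested. So $\bP_1(\cE)\ge0.67$ by \eqref{eq:test}. By Azuma--Hoeffding again, with $\bP_1$-probability at least $0.65$ the means of the chosen arms sum to at most $\ep T/2+6\sqrt T$.

Under $\bP_1$ the largest mean equals $\ep$. The expected regret is therefore at least $0.65(\ep T/2-6\sqrt T)\ge\ep T/4$. Some fixed choice of the vectors $\tau$ attains this value, and such a choice is an i.i.d.\ environment. The theorem follows from \eqref{eq:epslb}. \qed

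\section{Proof of Theorem~\ref{th:lb2} (Second Lower Bound)}\label{app:lb2}
We alternate between two classical fingerprints: evaluation at a random point \citep{schwartz}, and reduction modulo a random irreducible polynomial \citep{rabin}. Telescoping across scales with uniformly small differences is in the spirit of \citet{davie}. We use two standard facts.
\begin{itemize}
\item $\bF_2[z]$ has at least $2^b/(2b)$ irreducible polynomials of each degree $b\ge1$.
\item (Schwartz--Zippel.) A non-zero polynomial of total degree at most $D$ over an integral domain vanishes at a uniform point of $U^n$ with probability at most $D/|U|$, for any finite subset $U$ of the domain.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Let $D:=\lfloor h/2\rfloor$ and $n:=h-D$. There are $\binom hD$ monomials of degree at most $D$ in $n$ variables. Let $B_0:=\lceil\ell/\binom hD\rceil$. Consider the polynomials in $n$ variables of total degree at most $D$ whose coefficients are elements of $\bF_2[z]$ of degree less than $B_0$. There are at least $2^\ell\ge m$ of them. We identify $[m]$ with any $m$ of them, denoted by $P,Q,\dots$. Note that
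\begin{equation}\label{eq:b0}
h\beta/d\le1,\qquad2^{B_0\beta/d}\le4m^{1/\chi},\qquad B_0+D\ell\le d\ell.
\end{equation}

For $B\ge1$ let $U_B$ be the set of the $2^B$ elements of $\bF_2[z]$ of degree less than $B$. If $x\in U_B^n$, then $P(x)\in U_{B_0+DB}$. Define the $m\times m$ matrices
\[
E_B(P,Q):=\bP\big(P(x)=Q(x)\big),\qquad F_b(P,Q):=\bP\big(P(x)\equiv Q(x)\bmod p\big).
\]
Here $x$ is uniform on $U_B^n$, and $p$ is an independent, uniformly chosen irreducible polynomial of degree $b\le B$. The key point is that \emph{$F_b$ does not depend on $B$}. Indeed, for every $B\ge b$ and every $p$, the residue $x\bmod p$ is uniform. Therefore
\begin{equation}\label{eq:telescope}
\mathrm{Id}=E_1+\sum_{b=1}^{\ell-1}\Big[(F_b-E_b)-(F_b-E_{b+1})\Big]-(E_\ell-\mathrm{Id}).
\end{equation}
The right side is a signed sum of $2\ell$ matrices. For each of them we give a set $\cW$, closed under negation and satisfying \eqref{eq:cost}, whose convex hull contains all its columns. This proves the lemma.

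\emph{The matrices $F_b-E_B$ with $B\in\{b,b+1\}$.} For $x\in U_B^n$ and $y\in U_{B_0+DB}$, define $w_{x,y}\in\bR^m$ by
\[
w_{x,y}(P):=\bP_p\big(p\text{ divides }P(x)-y\big)-\id\{P(x)=y\}.
\]
Column $Q$ of $F_b-E_B$ is the average of $w_{x,Q(x)}$ over $x$. If $P(x)=y$, then $w_{x,y}(P)=0$. Otherwise $P(x)-y$ has at most $(B_0+DB)/b$ irreducible factors of degree $b$. In both cases,
\[
0\le w_{x,y}(P)\le2(B_0+DB)2^{-b}\le4d\ell\,2^{-B}.
\]
The set $\cW=\{\pm w_{x,y}\}$ has at most $2^{1+B_0+hB}$ elements. By \eqref{eq:b0},
\[
\|w\|_\infty|\cW|^{\beta/d}\le4d\ell\,2^{-B}\cdot2\cdot4m^{1/\chi}\cdot2^B=\Gamma.
\]

\emph{The matrix $E_1$.} Use the vectors $P\mapsto\pm\id\{P(x)=y\}$, with $x\in U_1^n$ and $y\in U_{B_0+D}$. There are at most $2^{1+B_0+h}$ of them, so the left side of \eqref{eq:cost} is at most $16m^{1/\chi}\le\Gamma$.

\emph{The matrix $E_\ell-\mathrm{Id}$.} Use its columns and their negatives. Its diagonal is zero, and its other entries lie in $[0,D/m]$ by the Schwartz--Zippel bound. The left side of \eqref{eq:cost} is at most $(D/m)(2m)\le\Gamma$.
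\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lb2}]
Build every cluster from Lemmas~\ref{lem:realize} and~\ref{lem:identity}. The resulting scale satisfies
\[
\ep\ge c\,\delta^\beta m^{-1/\chi}\log^{-\beta-2}(2m).
\]
By \eqref{eq:range}, $\Delta:=\frac14\sqrt{M/T}\le\min\{\ep,\frac12\}$. The set of admissible $\lambda$ is convex and symmetric, so it contains $0$ and each $(\Delta/\ep)e_j$. Hence there is an i.i.d.\ environment $\bP_0$ in which all $M$ coins are fair. For each arm $j$ there is also one, $\bP_j$, in which coin $j$ has mean $\Delta$ and all the others are fair.

We finish as in \citet{auer}. Let $N_j$ be the number of pulls of arm $j$, and choose $j$ with $\bE_0N_j\le T/M$. By \eqref{eq:coin}, the divergence between the laws of the history under $\bP_0$ and $\bP_j$ is at most $\frac43\Delta^2T/M=\frac1{12}$. Pinsker's inequality gives
\[
\bE_jN_j\le T/M+T/\sqrt{24}\le3T/4.
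\]
The regret for the coins is at least $\Delta T/4=\sqrt{MT}/16$. The regret in the model is at least half of this.

For \eqref{eq:curse}, take $\delta=1$ and the largest $m$ allowed by \eqref{eq:range}. It satisfies $m\ge c(T/K)^{\chi/(\chi+2)}\log^{-2\beta-4}(T/K)$. Substitute this into $\sqrt{KmT}/32$.
\end{proof}

\section{Proof of Theorem~\ref{th:info} (Information in the Residuals)}\label{app:info}
Fix $j$ and $n\in\Lambda_l$. Let $\mathcal H_t$ be the space of random variables $g(H(t-1),\is)$ such that $g(\eta,\cdot)\in\cV_j$ for every history $\eta$. These are finite-dimensional subspaces of $L^2(\bP)$, and they increase with $t$.

We can minimize $\bE(w_n(\is)-g(H(t-1),\is))^2$ separately for each history. This shows that $\rho_{j,n}(t)$ is the residual of the orthogonal projection of $w_n(\is)$ onto $\mathcal H_t$. Hence
\begin{equation}\label{eq:moment}
\bE\rho_{j,n}(t)^2\le A^24^{-l\beta},
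\end{equation}
and, by the Pythagorean theorem,
\[
\bE\big(\rho_{j,n}(s')-\rho_{j,n}(s)\big)^2=\bE\rho_{j,n}(s)^2-\bE\rho_{j,n}(s')^2\qquad(1\le s<s').
\]
Among the dyadic intervals of one length, the one that starts at $0$ is covered by \eqref{eq:moment}, and the others telescope. There are at most $L$ lengths, so
\begin{equation}\label{eq:energy}
\sum_{(s,s']\text{ dyadic}}\bE\big(\rho_{j,n}(s')-\rho_{j,n}(s)\big)^2\le2LA^24^{-l\beta}.
\end{equation}

\emph{Part (a).} Write $(0,t]$ as a disjoint union of at most $L$ dyadic intervals. If $n\in\Lambda_l$ with $j<l\le j_1$, let $q_{j,n}(t)$ be the sum of $Y_{j,n,J}$ over these intervals. Then $q_{j,n}(t)-\rho_{j,n}(t)$ is a centered Gaussian variable with variance at most $L\ep^2$. Such a level contributes at most
\[
\ep\sqrt{2L\log(2|\Lambda_l|)}\lesssim\ep L,
\]
and there are $O(L)$ such levels.

For all other $n$, put $q_{j,n}(t)=0$. The levels $l\le j$ contribute nothing. For $l>j_1$, bound the maximum by the Euclidean norm and use \eqref{eq:moment}. These levels contribute at most
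\[
\sum_{l>j_1}|\Lambda_l|^{1/2}A2^{-l\beta}\lesssim2^{-j_1(\beta-d/2)}\le\ep.
\]

\emph{Part (b).} Given $\is$ and $H(t-1)$, the variable $Z_{j_0}(t)$ is a function of the Gaussian variables, and so it is independent of $O(t)$. Thus
\[
\cI_{j_0-1}=\sum_t\MI(\is;O(t)\mid H(t-1))=\MI(\is;H(T))\le\log M'.
\]
Now let $j\ge j_0$, and write $Z_j(T)=(\cC_{\is},Y)$. Each $Z_j(t)$ is a part of $Z_j(T)$, so the chain rule gives
\[
\cI_j\le\sum_t\MI(Z_j(T);O(t)\mid H(t-1))=\MI(Z_j(T);H(T))\le\log K+\MI\big(Y;(\is,H(T))\big).
\]
Given $(\is,H(T))$, the vector $Y$ is Gaussian with covariance $\ep^2\mathrm{Id}$. Its mean $a$ is the vector of residual increments. Mutual information is at most the average divergence from any fixed law. Taking that law to be $\mathcal N(0,\ep^2\mathrm{Id})$ and using \eqref{eq:energy},
\[
\MI\big(Y;(\is,H(T))\big)\le\frac{\bE\|a\|^2}{2\ep^2}\le\frac{LA^3}{\ep^2}\sum_{j'\ge j}\sum_{l>j'}2^{l(d-2\beta)}\lesssim\frac{L\,2^{j(d-2\beta)}}{\ep^2}.
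\]
Since $\log K\le L$, this completes the proof. \qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
Fix $t$, and abbreviate $H=H(t-1)$, $Z_j=Z_j(t)$ and $\Pi_j=\Pi_{t,j}$. Within this proof, set $\Pi_{j_0-1}:=0$. Let $\|\cdot\|_t$ be the norm of $L^2(p_t)$. For $j_0-1\le j\le j_1$ define
\[
X^j(i):=\bE[G_t(i)\mid H,Z_j]-\bE[G_t(i)\mid H].
\]
By \eqref{eq:expand}, $X^j(i)=\sum_nw_n(i)\,\xi^j_{n,\cC_i}$, where
\[
\xi^j_{n,\cC}:=\bE[v_n(\te_\cC(t))\mid H,Z_j]-\bE[v_n(\te_\cC(t))\mid H].
\]
The space $\cV_j$ is an orthogonal sum of spaces supported on single clusters. So $\Pi_j$ acts on each cluster separately, and for $j\ge j_0$ and any $j'$,
\begin{equation}\label{eq:resid}
\big((\mathrm{Id}-\Pi_j)X^{j'}\big)(\is)=\sum_n\rho_{j,n}(t)\,\xi^{j'}_{n,\cC_{\is}}.
\end{equation}

Put $r_j:=\bE\big((\mathrm{Id}-\Pi_j)X^j\big)(\is)$. Given $H$, the arm $u(t)$ has the same law as $\is$ and is independent of $(G_t,Z_{j_0-1})$. Since $\is$ is a part of $Z_{j_0-1}$, we obtain
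\[
\bE\big(G_t(\is)-G_t(u(t))\big)=\bE X^{j_0-1}(\is)=r_{j_0-1}.
\]
At the other end, $\sum_{n\in\Lambda_l}|\xi^{j_1}_{n,\cC}|\le2A$ for every level. So \eqref{eq:resid} and Theorem~\ref{th:info}(a) give $r_{j_1}\lesssim\ep L^2$. For $j_0\le j\le j_1$, we have
\begin{equation}\label{eq:diff}
r_{j-1}-r_j=\bE\big((\Pi_j-\Pi_{j-1})X^{j-1}\big)(\is)+\bE\big((\mathrm{Id}-\Pi_j)(X^{j-1}-X^j)\big)(\is).
\end{equation}

\emph{The first term.} The operator $\Pi_j-\Pi_{j-1}$ is an orthogonal projection of rank at most $\dim\cV_j$. Let $\psi_1,\psi_2,\dots$ be an orthonormal basis of its range, and put $\kappa(i):=\sum_a\psi_a(i)^2$. Then
\[
\big|\big((\Pi_j-\Pi_{j-1})X^{j-1}\big)(\is)\big|\le\sqrt{\kappa(\is)}\,\|X^{j-1}\|_t,\qquad\bE[\kappa(\is)\mid H]\le\dim\cV_j.
\]
By Cauchy--Schwarz, the first term is at most $\sqrt{\dim\cV_j\cdot\bE\|X^{j-1}\|_t^2}$.

Given $H$ and $u(t)=i$, conditioning further on $Z_{j-1}$ changes the mean of the coin $\hat y(t)$ by $X^{j-1}(i)$. Also, $u(t)$ is independent of $Z_{j-1}$ given $H$. Hence \eqref{eq:coin} yields
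\[
\bE\|X^{j-1}\|_t^2\le2\,\MI(Z_{j-1};O(t)\mid H).
\]

\emph{The second term.} Let $\zeta_n:=\xi^{j-1}_{n,\cC_{\is}}-\xi^j_{n,\cC_{\is}}$. By \eqref{eq:levels}, $\sum_{n\in\Lambda_l}|\zeta_n|\le2A$ for every $l$. The cluster $\cC_{\is}$ is a part of $Z_j$, and $Z_j$ is a part of $Z_{j-1}$. Therefore $\bE[\zeta_n\mid H,Z_j]=0$, and $\bE[q_{j,n}(t)\zeta_n]=0$. By \eqref{eq:resid}, the second term equals
\[
\bE\sum_n\big(\rho_{j,n}(t)-q_{j,n}(t)\big)\zeta_n\le2A\sum_l\bE\max_{n\in\Lambda_l}|\rho_{j,n}(t)-q_{j,n}(t)|\lesssim\ep L^2,
\]
where the last step is Theorem~\ref{th:info}(a).

Summing \eqref{eq:diff} over the $O(L)$ values of $j$ proves the lemma. \qed

\section{Some Auxiliary Results}\label{app:aux}
\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Place $S$ cubes of side $\delta/(2S)$ along the diagonal of $[0,\delta/2]^d$. Divide the $s$-th cube into $\lceil|\cW_s|^{1/d}\rceil^d$ equal cells. Their side is
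\[
b_s\ge\frac{\delta}{4S|\cW_s|^{1/d}}.
\]
Give each $w\in\cW_s$ its own cell, with center $x_{s,w}$. Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)^d$ with $\psi(0)=1$, and define
\[
\phi_i(\te):=S\ep\sum_{s=1}^S\sum_{w\in\cW_s}w(i)\left[\psi\Big(\frac{\te-x_{s,w}}{b_s}\Big)+\psi\Big(\frac{\te+x_{s,w}}{b_s}\Big)\right].
\]
The bumps have disjoint supports. By \eqref{eq:cost}, their heights satisfy $S\ep|w(i)|\le c_04^\beta b_s^\beta$. Since $b_s\le1$, all derivatives of $\phi_i$ of order at most $\beta$ are bounded by $1/(4d)$ if $c_0$ is small enough. So the $\phi_i$ define a cluster as in Example~1.

Write $\lambda=\sum_s\sum_w\nu_s(w)\,w$, where $\nu_s$ is a distribution on $\cW_s$. Choose $s$ uniformly, choose $w\sim\nu_s$, and let $\te=\pm x_{s,w}$ with a fair sign. Then $\bE\te=0$ and $\bE\phi_i(\te)=\ep\lambda(i)$. Thus $\bE g_{i,l}(\te)=\ep\lambda(i)$ for every $l$, and arm $i$ pays $\pm a_l$ with probability $(1\pm\ep\lambda(i))/(2d)$.
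\end{proof}

\begin{lemma}\label{lem:expand}
Under Assumption~\ref{as:smooth}, there is an expansion \eqref{eq:expand} that satisfies \eqref{eq:levels}.
\end{lemma}
\begin{proof}
For $l\ge0$, partition $\Theta$ into $2^{ld}$ cubes of side $2^{-l}$, so that the partitions are nested. On each cube let $\mu_i^{(l)}$ be the Taylor polynomial of $\mu_i$ of degree $\beta-1$ at the center, and put $\mu_i^{(-1)}=0$. Taylor's theorem gives $\|\mu_i-\mu_i^{(l)}\|_\infty\lesssim2^{-l\beta}$. Hence
\[
\mu_i=\sum_{l\ge0}\big(\mu_i^{(l)}-\mu_i^{(l-1)}\big).
\]
On a cube of level $l$ with center $x$, the $l$-th term is a polynomial of degree less than $\beta$, bounded by $C2^{-l\beta}$. Expand it in the monomials of $2^l(\te-x)$. All norms on this finite-dimensional space of polynomials are equivalent, so the coefficients are $O(2^{-l\beta})$. Let the $w_n(i)$ be these coefficients, and let the $v_n$ be the monomials multiplied by the indicator of the cube. At any $\te$, only a bounded number of the $v_n$ of one level are non-zero, and each is at most $1$ in absolute value.
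\end{proof}

\end{document}
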